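# ON THE NUMBER OF CHIRP COMPONENTS THAT THE SEQUENTIAL PERIODOGRAM METHOD CAN RESOLVE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The components of a chirp signal can be estimated one at a time, by maximising a periodogram-type function and subtracting the fitted component. Grover, Kundu and Mitra (2018) analysed this procedure for a fixed number of components. We ask how many components it can extract from $n$ observations when the phases, frequencies and frequency rates are random. In Gaussian white noise with total signal-to-noise ratio $R$, any method that recovers almost all the components is limited to $(1+o(1))\,n\log(1+R)/(4\log n)$ of them. We prove that the sequential procedure attains this bound, without any refitting, when the amplitudes are in a suitable geometric progression. For arbitrary comparable amplitudes, ties included, it resolves a constant multiple of $n/\log n$ components. The parameters are not restricted to a grid.

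**Key Words and Phrases:** Chirp signals, approximate least squares estimators, sequential procedure, matching pursuit, Shannon capacity.

## 1 Introduction

We study the multiple component chirp model

$$y(t)=\sum_{j=1}^{p}\big(A_j\cos(\alpha_jt+\beta_jt^2)+B_j\sin(\alpha_jt+\beta_jt^2)\big)+X(t),\qquad t=1,\dots,n, \tag{1}$$

with frequencies $\alpha_j$, frequency rates $\beta_j$ and noise $X(t)$. The $j$-th component is also written as $\rho_j\cos(\phi_j+\alpha_jt+\beta_jt^2)$, with amplitude $\rho_j>0$ and phase $\phi_j$.

Least squares estimation for (1) in stationary noise was treated by Kundu and Nandi (2008), and a sequential version by Lahiri, Kundu and Mitra (2015). Grover, Kundu and Mitra (2018) introduced the approximate least squares estimators (ALSEs). One maximises

$$I(\alpha,\beta)=\frac2n\Big|\sum_{t=1}^ny(t)e^{-\mathrm i(\alpha t+\beta t^2)}\Big|^2$$

to obtain $(\tilde\alpha,\tilde\beta)$, and sets

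$$\tilde A=\frac2n\sum_{t=1}^n y(t)\cos(\tilde\alpha t+\tilde\beta t^2),\qquad \tilde B=\frac2n\sum_{t=1}^n y(t)\sin(\tilde\alpha t+\tilde\beta t^2).$$

Their *sequential procedure* subtracts the fitted component and repeats the computation on the residual. An estimate is never revised.

In these papers $p$ is fixed. Since every step passes its error on to all later steps, it is natural to ask how many steps can be trusted. The correlation of two typical chirps is of order $n^{-1/2}$, so adding such errors in absolute value gives nothing beyond $p\approx\sqrt n$. We show that the correct order is $n/\log n$. More precisely, at signal-to-noise ratio $R$ the number

$$\frac{n\log(1+R)}{4\log n} \tag{2}$$

is the limit for every method, and the sequential procedure reaches it.

The procedure is the matching pursuit of Mallat and Zhang (1993) in the continuous family of chirps. For finite dictionaries, the coherence bounds of Tropp (2004) stop at order $\sqrt n$. For random supports, larger orders are given by Tropp (2008) for convex relaxation, and by Chi and Calderbank (2012) and Schnass (2018) for orthogonal matching pursuit. Schnass assumes decaying coefficients, and points out the main obstacle: the order in which comparable components are removed depends on the data. Applebaum et al. (2009) use a finite set of chirps for compressed sensing. All these works concern dictionaries with small pairwise correlations. The chirp family is not of this kind. For example, chirps at $(\alpha,\beta)$ and $(\pi-\alpha,\pi/2-\beta)$, with suitable phases, typically have limiting correlation $1/\sqrt2$.

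The closest results with a sharp constant concern sparse superposition codes (Joseph and Barron, 2014; Rush, Greig and Venkataramanan, 2017). We take the geometric choice of amplitudes from that theory. Its dictionaries have independent Gaussian entries, and its decoders are designed for the purpose. Here the dictionary and the algorithm are both given, and the incorrect candidates are not independent of the correct ones. We know of no earlier sharp result on the number of resolvable components in (1).

Section 2 gives the upper bound and a result for arbitrary amplitudes. Section 3 shows that the sequential procedure attains (2), and Section 4 concludes. The proofs are in the appendices.

## 2 Main Results for Arbitrary Amplitudes

The points $(\alpha,\beta)$ and $(\pi-\alpha,\pi-\beta)$ generate the same signals, so only $\beta\le\pi/2$ matters. We fix $0<\beta_*<\pi/4$ and maximise $I$ over

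$$\Xi=[0,\pi]\times[\beta_*,\pi/2-\beta_*],$$

breaking ties by any measurable rule.

**Assumption 1.** The triples $(\phi_j,\alpha_j,\beta_j)$ are i.i.d. with a fixed bounded density on $[0,2\pi)\times\Xi$.

**Assumption 2.** We have $p\to\infty$ and $p\log n/n\to c\in[0,\infty)$. The amplitudes are non-random, may depend on $n$, and lie in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. Their empirical distribution converges weakly to $H$.

**Assumption 3.** $X=Z+X'$. The $Z(t)$ are i.i.d. $N(0,\sigma_n^2)$, independent of the parameters, and $2\sigma_n^2/p\to v\in[0,\infty)$. The term $X'$ is arbitrary, subject to $n^{-1}\sum_tX'(t)^2=o_P(p)$.

Taking $Z=0$ covers every fixed stationary noise of finite variance, including the linear processes of Grover, Kundu and Mitra. The case $v>0$ is that of a finite limit for the signal-to-noise ratio

$$R_n=\sum_{j=1}^p\rho_j^2\big/(2\sigma_n^2).$$

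We say that a list of $\tilde p$ estimated components **resolves the signal** if $\tilde p/p\to1$ in probability and, for each $\epsilon>0$, all but $o_P(p)$ of the indices $j$ have an entry $i$ with

$$|\tilde A_i-A_j|+|\tilde B_i-B_j|+n|\tilde\alpha_i-\alpha_j|+n^2|\tilde\beta_i-\beta_j|\le\epsilon .$$

The upper bound is a standard information argument.

**Theorem 1.** *Let Assumption 1 hold, with $X=Z$, $p\to\infty$ and $p=o(n^3)$. Let the amplitudes be any known numbers with $R_n\to R\in(0,\infty)$. If some estimator resolves the signal, then*
$$\limsup_{n\to\infty} \frac{p\log n}{n}\le\frac14\log(1+R).$$

*Proof.* See Appendix A. ∎

For the positive results we embed the sequential procedure in a family of *damped procedures*. Damping is familiar from boosting (Friedman, 2001). Fix $0<\gamma\le1$ and thresholds $\rho_+=\lambda_0>\lambda_1>\dots>\lambda_m>0$ with $\lambda_m<\rho_-\le\lambda_{m-1}$. Their *mesh* is $\max_s(\lambda_{s-1}-\lambda_s)$. Start with the residual $y$, and perform stages $s=1,\dots,m$ as follows.

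**Step 1:** Compute the ALSE of the current residual.

**Step 2:** If $(\tilde A^2+\tilde B^2)^{1/2}>\lambda_s$, add the estimate to the list, subtract $\gamma$ times the fitted component, and return to Step 1.

**Step 3:** Otherwise subtract the remaining fraction $1-\gamma$ of every component listed during this stage, and end the stage.

For $\gamma=1$ this is exactly the sequential procedure, stopped when the estimated amplitude first falls to $\lambda_m$ or below. Define

$$\nu(x)=2\Big\{c\Big(v+\int_{[0,x]}\rho^2\,H(d\rho)\Big)\Big\}^{1/2}.$$

This function measures the spurious peaks caused by the noise and by the components of amplitude at most $x$.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that*
$$\nu(x)<(1-\gamma/2)\,x\qquad\text{for all }x\in[\rho_-,\rho_+]. \tag{3}$$
*Then the damped procedure resolves the signal, for any fixed thresholds of sufficiently small mesh. In particular, if $2\nu(x)<x$ on $[\rho_-,\rho_+]$, the first $p$ steps of the sequential procedure resolve the signal.*

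*Proof.* See Appendix B. ∎

Thus the sequential procedure succeeds whenever $c$ is small enough, and in particular when $p=o(n/\log n)$. The amplitudes need not be distinct. For equal amplitudes in fixed stationary noise, $c<1/16$ suffices.

## 3 Main Results for Well Spread Amplitudes

In (3), the choice $\gamma=1$ costs a factor of four in $c$, compared with small $\gamma$. This loss can be removed if no range of amplitudes is overcrowded.

**Assumption 4.** We have $c>0$, and for some $\vartheta<1$,
$$c\,H(dx)\le\vartheta\,\frac{dx}{2x}\qquad\text{and}\qquad 4cv\le\vartheta\rho_-^2 .$$

The first inequality allows fewer than $n/(2\log n)$ components per unit of log-amplitude. The second places the weakest squared amplitude above $8\sigma_n^2\log n/n$.

**Theorem 3.** *Under Assumptions 1–4, the first $p$ steps of the sequential procedure resolve the signal. So does the procedure stopped when the estimated amplitude first falls to $\lambda$ or below, for any fixed $\lambda<\rho_-$ close enough to $\rho_-$.*

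*Proof.* See Appendix C. ∎

The second statement does not require $p$ to be known. Theorems 1 and 3 together give the exact threshold.

**Theorem 4.** *Fix $R>0$. Let Assumption 1 hold, with $X=Z$, $p\to\infty$, $p\log n/n\to c<\infty$,*
$$\rho_j=(1+R)^{(p-j)/(2p)},\qquad j=1,\dots,p,$$
*and $R_n\to R$. If $c<\frac14\log(1+R)$, the first $p$ steps of the sequential procedure resolve the signal. If $c>\frac14\log(1+R)$, no estimator does so, for these or any other amplitudes with $R_n\to R$.*

*Proof.* See Appendix C. ∎

The damped procedure enters the proof of Theorem 3 only as a tool. We add artificial components until the signal nearly reaches the bound (2), and Theorem 2 shows that it can still be resolved. A signal that can be resolved so near capacity must resemble Gaussian noise. This limits how much energy incorrect chirps can explain, and prevents incorrect steps from sustaining one another. The resemblance principle is known for good channel codes (Shamai and Verdú, 1997; Polyanskiy and Verdú, 2014). We prove the version needed here, which allows subsets chosen from the data.

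## 4 Conclusion

The sequential ALSEs remain valid for a number of components of order $n/\log n$. With geometric amplitudes they resolve, to first order, as many components as any method can at the same signal-to-noise ratio.

The results are asymptotic, assume exact maximisation of $I$, and allow a vanishing fraction of the components to be missed. We do not know whether the undamped procedure succeeds under the condition $\nu(x)<x$ alone, for instance when all amplitudes are equal.

## Appendix A

Lemmas 2–6 use only the following: Assumption 1, $p\to\infty$, $p\log n/n\to c<\infty$, non-random amplitudes in a fixed interval $[\rho_-,\rho_+]$, and independent Gaussian white noise $Z$ with $\sigma_n^2=O(p)$. Throughout, $n$ is large and $\ell=\log n$. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

On $\mathbb R^n$ put $\langle u,w\rangle=\frac2n\sum_tu(t)w(t)$, with norm $\|\cdot\|$. An *atom* is a vector $d(t)=\cos(\phi+\alpha t+\beta t^2)$, considered together with its parameters $\phi$ and $\xi=(\alpha,\beta)$ modulo $2\pi$. Let $g_j$ be the atom of component $j$, and put $w_J=\sum_{j\in J}\rho_jg_j$. The ALSE fit to a vector $r$ is $hd$, where $d$ maximises $\langle r,d\rangle$ over the atoms with $\xi\in\Xi$, and $h$ is the maximum.

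With $K(\xi)=n^{-1}\sum_te^{\mathrm i(\alpha t+\beta t^2)}$, we have

$$\langle d,d'\rangle=\operatorname{Re}\big\{e^{\mathrm i(\phi-\phi')}K(\xi-\xi')+e^{\mathrm i(\phi+\phi')}K(\xi+\xi')\big\}. \tag{4}$$

Let $\mathfrak M(Q)$ be the set of $\xi$ such that, for some integer $1\le q\le Q$, the distances of $q\alpha$ and $q\beta$ from $2\pi\mathbb Z$ are at most $Q/n$ and $Q/n^2$ respectively. It is covered by $O(Q^3)$ boxes of size $n^{-1}\times n^{-2}$, and $\mathfrak M(Q)\pm\mathfrak M(Q')\subset\mathfrak M(2QQ')$.

**Lemma 1.** *(a) There is an absolute constant $C$ such that $|K(\xi)|\ge\delta$, with $0<\delta<1/2$, implies $\xi\in\mathfrak M(\delta^{-C})$.*

*(b) If $|K(\xi_n)|\to1$ along a sequence of sample sizes, then along a subsequence $\xi_n=\xi^*+(o(n^{-1}),o(n^{-2}))$ modulo $2\pi$, where $\xi^*$ is $(0,0)$ or $(\pi,\pi)$.*

*Proof.* Part (a) is Weyl's inequality in the form of Green and Tao (2012, Proposition 4.3).

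For (b), use (a) to pass to a subsequence with $\xi_n=2\pi(a,b)/q+(x_n/n,z_n/n^2)$, where $a,b,q$ are fixed integers and $(x_n,z_n)\to(x,z)$. Summing over residue classes gives
$$K(\xi_n)\to\frac1q\sum_{r=1}^qe^{2\pi\mathrm i(ar+br^2)/q}\cdot\int_0^1e^{\mathrm i(xu+zu^2)}\,du .$$
Both factors must have modulus one. Hence $x=z=0$, and $q$ divides $ar+br^2$ for all $r$. Taking $r=1,2$ shows that $q$ divides $a+b$ and $2b$, which leaves the two stated points. ∎

Fix $Q=\ell^{O(1)}$ such that $|K|\le\ell^{-2}$ outside $\mathfrak M(Q)$. Call an atom

- *attached to $j$* if $\xi\in\pm\xi_j+\mathfrak M(Q)$;
- *singular* if $\xi\in\mathfrak M(2Q)$;
- *free* if it is neither singular nor attached to a component.

Write $[x]_b$ for $x$ clipped to $[-b,b]$. Put $\tau=2\ell^{-2}$ and $\psi(x)=[x]_\tau$.

Let $W=2\lceil\ell^3\rceil$. The *net* $\mathcal N$ consists of the $N=W^3n^3$ atoms whose parameters $\phi,\alpha,\beta$ are multiples of $2\pi/W$, $2\pi/(Wn)$ and $2\pi/(Wn^2)$ respectively. Rounding the parameters of $d$ gives $d^\circ\in\mathcal N$. There is an integer $T=\ell^{O(1)}$ such that, for any $\xi'$, the atoms with $\xi\in\pm\xi'+\mathfrak M(2Q)$ have at most $T$ different roundings.

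**Lemma 2.** *(a) A non-singular atom satisfies $|\|d\|^2-1|\le\tau$. We have $|\langle g_j,d\rangle|\le\tau$ unless $d$ is attached to $j$. For some $\kappa\in(0,1)$, all atoms with $\xi\in\Xi$ satisfy $\|d\|^2\le2-\kappa$.*

*(b) W.h.p. no atom is attached to two components, and no attached atom is singular. On the same event, if $\xi\in\Xi$ and $\langle g_j,d\rangle\to1$, then*
$$|e^{\mathrm i\phi}-e^{\mathrm i\phi_j}|+n|\alpha-\alpha_j|+n^2|\beta-\beta_j|\to0,$$
*uniformly in $j$ and $d$.*

*(c) Every atom satisfies $d-d^\circ\in(6\pi/W)\operatorname{conv}\mathcal N$.*

*Proof.* (a) Use (4). The last claim follows from Lemma 1(b), since $2\beta\in[2\beta_*,\pi-2\beta_*]$.

(b) Outside an event of probability $O(p^2Q^6n^{-3})$, none of the points $\xi_j$ and $\xi_j\pm\xi_l$, $j\ne l$, lies in $\mathfrak M(4Q^2)$. This gives the first sentence. It also prevents $\xi-\xi_j$ and $\xi+\xi_j$ from both lying in $\mathfrak M(Q)$.

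So if $\langle g_j,d\rangle\to1$, one of the kernels in (4) has modulus tending to one. Now $\beta+\beta_j$ stays away from $\pi\mathbb Z$, and $|\beta-\beta_j|<\pi/2$. Lemma 1(b) therefore gives $\xi-\xi_j=(o(n^{-1}),o(n^{-2}))$. Equation (4) then gives the claim about the phase.

(c) For a vector $u$, the function $\langle u,d\rangle$ is a trigonometric polynomial of degrees at most $1,n,n^2$ in $\phi,\alpha,\beta$. Bernstein's inequality gives
$$|\langle u,d-d^\circ\rangle|\le(3\pi/W)\sup_{d'}\langle u,d'\rangle .$$
In particular the supremum is at most twice the maximum over $\mathcal N$. The claim follows from the separation theorem for convex sets. ∎

**Lemma 3.** *Let $g$ be a random atom as in Assumption 1. Then $\mathbb E\langle g,u\rangle^2\le C\|u\|^2/n$ for every $u$. For any weights $x(d)\ge0$ on $\mathcal N$,*
$$\mathbb E\Big(\sum_dx(d)\Big\{\langle g,d\rangle^2-\frac{\|d\|^2}n\Big\}\Big)^2\le\frac C{n^2}\sum_{d,d'}x(d)x(d')\langle d,d'\rangle^2 .$$

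*Proof.* As the density is bounded, we may take the parameters uniform on $[0,2\pi)^3$. The variables $g(t)g(s)-\frac12\mathbf 1_{t=s}$, $t\le s$, are then centred, which gives the first claim.

They are also bounded and orthogonal. Indeed, the pair $\{t,s\}$ is determined by $(t+s,t^2+s^2)$, and, when $t\neq s$, by $\pm(t-s,t^2-s^2)$. The second expectation is therefore at most
$$Cn^{-4}\sum_{t,s}\Big(\sum_dx(d)d(t)d(s)\Big)^2,$$
which is the stated bound. ∎

**Lemma 4.** *(a) W.h.p., $\sum_j\psi(\langle g_j,d\rangle)^2\le C/\ell$ for all $d\in\mathcal N\cup\{g_1,\dots,g_p\}$.*

*(b) The Gram matrix $\mathbf G=(\langle g_j,g_l\rangle)$ satisfies $\|\mathbf G-\mathbf I\|_{op}\to0$ in probability.*

*(c) Uniformly over bounded coefficients $a_j,a_j'$,*
$$\Big\langle\sum_ja_jg_j,\sum_ja_j'g_j\Big\rangle=\sum_ja_ja_j'+o_P(p),\qquad\Big\langle Z,\sum_ja_jg_j\Big\rangle=o_P(p).$$

*Proof.* (a) For fixed $d$ the summands are independent, lie in $[0,\tau^2]$, and have total mean $O(1/\ell)$. For large $C$, Chernoff's inequality bounds the failure probability by $e^{-\ell^3}$. For $d=g_l$, condition on $g_l$. A union bound completes the argument.

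(b) We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices $\mathbf X_j$ of norm at most $L$, and any $\theta>0$,
$$\mathbb E\Big\|\sum\mathbf X_j\Big\|_{op}\le\frac{e^\theta-1}\theta\Big\|\sum\mathbb E\mathbf X_j\Big\|_{op}+\frac{L\log k}\theta .$$
Applying it to the operators $u\mapsto\langle u,g_j\rangle g_j$, with $\theta=\log\ell$, gives $\mathbb E\|\mathbf G\|_{op}\le C\ell/\log\ell$.

The off-diagonal part of $\mathbf G$ is four times the average, over all subsets $J$, of the blocks $\mathbf G_{J\times J^c}$ padded with zeros. Fix $J$ and condition on $(g_l)_{l\notin J}$. The rows of the block are then independent. By Lemma 3, their second moment matrices are at most $(C/n)\mathbf G_{J^c\times J^c}$.

Replace by zero each row of squared Euclidean length exceeding $C/\ell$. By (a) and Lemma 2, w.h.p. this changes no row for any $J$. For $\theta\geq1$, the matrix inequality bounds the expected squared norm of the modified block by $Ce^\theta/\log\ell+C/\theta$. Let $n\to\infty$ and then $\theta\to\infty$. The diagonal of $\mathbf G$ is handled by Lemma 2.

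(c) Use (b) and $\mathbb E\sum_j|\langle Z,g_j\rangle|\le2p\sigma_n/\sqrt n=o(p)$. ∎

*Proof of Theorem 1.* Say that a list *locates* $\xi$ if some entry is within $1/n$ of $\alpha$ and within $1/n^2$ of $\beta$. Keep at most $2p$ entries of the list. It then locates an independent copy of $\xi_1$ with probability at most $\pi_0=Cp/n^3$.

Let $\pi_j$ be the probability that it locates $\xi_j$, so that $\sum_{j\ge1}\pi_j=(1-o(1))p$. By data processing, the mutual information satisfies
$$\mathcal I(\xi_j;y)\ge\pi_j\log(1/\pi_0)-\log2.$$
Parseval's identity and (4) give $\mathbb E\|g_j\|^2=1+O(n^{-1/2})$. So the average variance of the coordinates of the signal is at most $(R+o(1))\sigma_n^2$. Independence of the $\xi_j$ and the Gaussian capacity bound yield
$$(1-o(1))\,p\log(1/\pi_0)\le\sum_j\mathcal I(\xi_j;y)\le\frac n2\log(1+R+o(1)).$$
Since $\pi_0\to0$, this forces $p=o(n)$. Then $\log(1/\pi_0)\ge2\ell$, and the theorem follows. ∎

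## Appendix B

Two further lemmas are needed for Theorem 2. Fix a constant $C_0$. Call a sum of atoms $V=\sum_ih_id_i$, with $h_i\ge0$, *admissible* if the number of terms, $\sum h_i$ and $\|V\|^2$ are all at most $C_0p$. When $d_i$ is attached, write $j(i)$ for its component.

**Lemma 5.** *Fix $\gamma$, $\nu_0>0$ and $\epsilon>0$. W.h.p. the following holds simultaneously for all admissible $V$ and all coefficients $a_j\in\{0,(1-\gamma)\rho_j,\rho_j\}$ with $4\ell(\sum a_j^2+2\sigma_n^2)/n\le\nu_0^2$:*
$$\Big\langle\sum_ja_jg_j+Z,V\Big\rangle\le\sum_{i\ \rm attached}h_ia_{j(i)}\langle g_{j(i)},d_i\rangle_++\nu_0\sum_{i\ \rm free}h_i+\epsilon p. \tag{5}$$

Here $x_+=\max(x,0)$. The case $\sigma_n=0$ gives the same statement without noise. The proof combines Maurey's sampling argument, as used for localised Gaussian widths by Bellec (2019), with the sample compression idea of Littlestone and Warmuth (1986).

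*Proof.* Put $L=\sum_{i\ \rm free}h_i$, $\theta_0=\sqrt\ell$ and $\theta_1=4\ell/\nu_0$. Large constants $M_0,M,b$ will be chosen at the end. All error terms below are uniform in $V$ and $a$.

*Reduction to the net.* By Lemma 2(c) we can write exactly
$$V=\sum_{d\in\mathcal N}(x_0(d)+x_1(d))\,d,\qquad x_0,x_1\ge0 .$$
Here the weight $h_i$ is placed at $d_i^\circ$, in $x_1$ if $d_i$ is free and in $x_0$ otherwise. The rounding errors contribute a further total weight $o(p)$, which is placed in $x_1$. Finally, each weight $x_1(d)>\sqrt n$ is transferred to $x_0$. The transfer involves a set $\mathcal H$ of at most $2C_0p/\sqrt n$ atoms. The total weight is at most $2C_0p$, and
$$\max_d x_1(d)\le\sqrt n,\qquad\sum_dx_1(d)\le L+o(p),\qquad\sum_dx_1(d)\|d\|^2\le L+o(p). \tag{6}$$

*A union bound.* For a fixed $\mathcal H$, a *label of type 0* is an element of $\mathcal H$, or a pair $(j,r)$ with $0\le j\le p$ and $1\le r\le T$. The pair denotes the $r$-th rounding of the atoms attached to $j$, or of the singular atoms if $j=0$. The roundings are enumerated in a fixed order, with repetition if necessary. There are at most $2pT$ such labels. A *label of type 1* is an element of $\mathcal N$.

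Let $\omega$ be a finite multiset of labels, with $k_0$ of type 0 and $k_1$ of type 1. Write $\theta_d$ for $\theta_0$ or $\theta_1$, according to the type of the label. With $g$ a new independent atom, define
$$U_\omega=\sum_{d\in\omega}\theta_dd,\qquad F_\omega(g)=\sum_{d\in\omega}\theta_d\psi(\langle g,d\rangle),\qquad\Lambda_\omega(a)=\log\mathbb E_g\,e^{[aF_\omega(g)]_b},$$
$$\Psi(\omega,a)=\sum_j\big\{[a_jF_\omega(g_j)]_b-\Lambda_\omega(a_j)\big\}+\langle Z,U_\omega\rangle-\frac{\sigma_n^2}n\|U_\omega\|^2 .$$

Condition on the at most $k_0$ components named in $\omega$. This fixes the atoms of $\omega$. Each named component contributes at most $2b$ to $\Psi$. The other components and the noise give independent factors of mean one in $e^\Psi$. Hence $\mathbb Ee^\Psi\le e^{2bk_0}$.

Summing over all multisets,
$$\sum_\omega(2T)^{-k_0}(p/N)^{k_1}\le\Big(1-\frac1{2T}\Big)^{-2pT}\Big(1-\frac pN\Big)^{-N}\le e^{4p}.$$
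There are at most $3^pe^{o(p)}$ choices of $(a,\mathcal H)$. By Markov's inequality, w.h.p.
$$\Psi(\omega,a)\le k_0(2b+\log2T)+k_1\log(N/p)+6p\qquad\text{for all }\omega,a,\mathcal H. \tag{7}$$
From now on, fix data for which (7) and the conclusions of Lemmas 2(b) and 4(a) hold, and for which $\|\mathbf G\|_{op}\le2$.

*Sampling.* Choose one label of type 0 for each atom in the support of $x_0$. Form a random $\omega$ by taking the type $e$ label of $d$ a Poisson number of times, with mean $Mx_e(d)/\theta_e$, independently over $d$ and $e\in\{0,1\}$. Put
$$m_1(g)=\sum_{e,d}x_e(d)\psi(\langle g,d\rangle),\qquad m_2(g)=\sum_{e,d}\theta_ex_e(d)\psi(\langle g,d\rangle)^2 .$$
For fixed $g$, the variable $F_\omega(g)$ has mean $Mm_1(g)$ and variance $Mm_2(g)$. Since $\theta_e\tau\to0$, for $0\le a\le\rho_+$ we have
$$\log\mathbb E_\omega e^{aF_\omega(g)}\le Ma\,m_1(g)+(\tfrac12+o(1))Ma^2m_2(g).$$

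For the new atom $g$ and any $d$, the event $|\langle g,d\rangle|>\tau$ has probability $O(Q^3n^{-3})$. Thus
$$\mathbb E_g|m_1(g)|\le\mathbb E_g|\langle g,V\rangle|+O(pQ^3n^{-3})=o(1).$$
The type 0 part of $m_2(g)$ has mean $O(\theta_0p/n)=o(1)$. For the type 1 part, note that each $d$ has $|\langle d,d'\rangle|>\tau$ for at most $T$ atoms $d'\in\mathcal N$. By (6),
$$\sum_{d,d'} x_1(d)x_1(d')\langle d,d'\rangle^2\le Cp(T\sqrt n+\tau^2p)=o(n^2/\ell^2).$$
Lemma 3 now gives $m_2(g)\le\theta_1L/n+o_P(1)$. Using Jensen's inequality and $e^{[x]_b}\le e^{-b}+\min(e^x,e^b)$, we conclude that
$$\mathbb E_\omega\Lambda_\omega(a)\le\frac{Ma^2\theta_1L}{2n}+e^{-b}+o(1). \tag{8}$$

Next consider the actual components. Since an atom is attached to at most one of them,
$$\sum_j|m_1(g_j)|\le\sum_j|\langle g_j,V\rangle|+Cp\le Cp.$$
Lemma 4(a) gives $\sum_jm_2(g_j)\le Cp$. Hence the set $\mathcal E=\{j:|m_1(g_j)|+m_2(g_j)>M_0\}$ has at most $Cp/M_0$ elements. For $j\notin\mathcal E$, the inequality $[x]_b\ge x-x^2/b$ gives
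$$\mathbb E_\omega[a_jF_\omega(g_j)]_b\ge Ma_jm_1(g_j)-C(M,M_0)/b. \tag{9}$$
Also $\mathbb E_\omega U_\omega=MV$, and
$$\mathbb E_\omega\|U_\omega\|^2=M^2\|V\|^2+M\sum_{e,d}\theta_ex_e(d)\|d\|^2\le M\theta_1L+o(p\ell).$$

*Averaging.* Apply (7) with $a_j$ replaced by zero on $\mathcal E$. Average over $\omega$, use (8) and (9), and divide by $M$. Since $(2b+\log 2T)/\theta_0\to0$, we obtain
$$\sum_{j\notin\mathcal E}a_jm_1(g_j)+\langle Z,V\rangle\le L\Big\{\frac{\theta_1}{2n}\Big(\sum_ja_j^2+2\sigma_n^2\Big)+\frac{\log(N/p)}{\theta_1}\Big\}+\frac pM\Big(7+\frac{C(M,M_0)}b\Big)+o(p).$$
If $c>0$, then $\log(N/p)=(2+o(1))\ell$, and each term in braces is at most $\nu_0/2+o(1)$. If $c=0$, the first is $o(1)$ and the second is at most $3\nu_0/4+o(1)$.

It remains to restore what was removed. First,
$$\Big|\Big\langle\sum_{j\in\mathcal E}a_jg_j,V\Big\rangle\Big|\le Cp/\sqrt{M_0}.$$
Second, put $\Phi(d)=\sum_ja_j(\langle g_j,d\rangle-\tau)_+$. At most one term of this sum is non-zero, so $\Phi\le C$ and $|\Phi(d)-\Phi(d^\circ)|=o(1)$. Therefore
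$$\sum_{j\notin\mathcal E}a_j\{\langle g_j,V\rangle-m_1(g_j)\}\le\sum_{e,d}x_e(d)\Phi(d)=\sum_ih_i\Phi(d_i)+o(p).$$
The last sum is at most the first term on the right of (5). Choosing $M_0$ and $M$ large, and then $b$ large, proves the lemma. ∎

We now examine one stage, with threshold $\lambda$. Let $\mu>\lambda$ be fixed, and suppose that the stage starts from
$$r_0=w_P+Z+D_0,\qquad P\subset\{j:\rho_j\le\mu\},\qquad\|D_0\|^2=o_P(p). \tag{10}$$
Both $P$ and $D_0$ may depend on the data in any way. The steps are $r_i=r_{i-1}-\gamma h_id_i$, with $h_i>\lambda$.

Call a step *new* if $d_i$ is attached to some $j\in P$ to which no earlier atom of the stage was attached. Call all other steps *extra*. Let $S$ be the set of components of the new steps, and let $V=\sum h_id_i$. The stage is *accurate* if
$$\|V-w_S\|^2+\sum_{\rm new}(h_i-\rho_{j(i)})^2+\sum_{\rm extra}h_i^2=o_P(p). \tag{11}$$

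**Lemma 6.** *Suppose that $4\ell(\sum_{j\in P}\rho_j^2+2\sigma_n^2)/n\le\nu_0^2$, where $\nu_0$ is a constant with $(1-\gamma)\mu<\nu_0<(1-\gamma/2)\lambda$. Then the stage is accurate.*

*Proof.* We have
$$\|r_{i-1}\|^2-\|r_i\|^2=\gamma(2-\gamma\|d_i\|^2)h_i^2\ge\gamma\kappa h_i^2, \tag{12}$$
and $\|r_0\|^2\le Cp$ w.h.p. So the stage terminates. For a suitable $C_0$, the sum of $h_id_i$ over any run of consecutive steps is admissible.

Fix an integer $k^*$, and put $\Delta=(\mu-\lambda)/k^*$. Let $t_0=0$. For $1\le k\le k^*$, let $t_k$ be the first $i\ge0$ at which the estimated amplitude of $r_i$ is at most $\mu-k\Delta$. Block $k$ consists of the steps $t_{k-1}<i\le t_k$, all of which have $h_i>\mu-k\Delta$.

Let $V_k$ be the sum of $h_id_i$ over block $k$. Let $S_k$ be the set of components of the new steps in blocks $1,\dots,k$. Put
$$J=S_k\setminus S_{k-1},\qquad u_k=w_P-\gamma w_{S_k}+Z,\qquad D_k=r_{t_k}-u_k .$$
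Then $r_{t_{k-1}}-\gamma w_J=u_k+D_{k-1}$ and $D_{k-1}-D_k=\gamma(V_k-w_J)$. Comparing the squared norms of $u_k+D_k$ and $u_k+D_{k-1}$, and using (12), gives the identity
$$\frac{\|D_k\|^2-\|D_{k-1}\|^2}\gamma=-\sum_{\text{block }k}(2-\gamma\|d_i\|^2)h_i^2+2\langle r_{t_{k-1}},w_J\rangle-\gamma\|w_J\|^2+2\langle u_k,V_k-w_J\rangle .$$

We have
$$\langle r_{t_{k-1}},w_J\rangle\le(\mu-(k-1)\Delta)\sum_{j\in J}\rho_j+o_P(p).$$
This follows from the definition of $t_{k-1}$ if $k>1$, and from Lemma 4(c) if $k=1$. That lemma also gives $\|w_J\|^2=\sum_J\rho_j^2+o_P(p)$ and $\langle u_k,w_J\rangle=(1-\gamma)\sum_J\rho_j^2+o_P(p)$. Set
$$\Gamma_k=\langle u_k,V_k\rangle-(1-\gamma)\sum_{\text{new in block }k}h_i\rho_{j(i)} .$$
Apart from $2\Gamma_k$ and a total error $o_P(p)$, a new step with $h=h_i$ and $\rho=\rho_{j(i)}$ contributes to the identity at most
$$-(2-\gamma)h^2+2\rho(h+\Delta)-\gamma\rho^2+2(1-\gamma)\rho(h-\rho)=-(2-\gamma)(h-\rho)^2+2\rho\Delta .$$
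Sum over the blocks. Since $D_{k^*}=D_0-\gamma(V-w_S)$, we obtain
$$\gamma\|V-w_S\|^2+\sum_{\rm new}(h_i-\rho_{j(i)})^2+\sum_{\rm extra}(2-\gamma\|d_i\|^2)h_i^2\le2\sum_k\Gamma_k+2\rho_+\Delta p+o_P(p). \tag{13}$$
The hypothesis on $\nu_0$ has not yet been used. The same derivation applies if the stage is cut off after any number of steps.

If an atom of block $k$ is attached to $j$, the coefficient of $g_j$ in $u_k$ is $0$ or $(1-\gamma)\rho_j\le\nu_0$. So Lemma 5 bounds $\sum_k\Gamma_k$ by $\nu_0\sum h_i+o_P(p)$, the sum being over the non-singular extra steps. For these steps,
$$(2-\gamma)h_i^2-2\nu_0h_i\ge(2-\gamma-2\nu_0/\lambda)h_i^2,$$
and the coefficient is positive. Singular steps have coefficient at least $\kappa$ in (13). Hence the left side of (11) is at most $C\Delta p+o_P(p)$, with $C$ independent of $k^*$. That left side does not depend on $k^*$, which is arbitrary. ∎

*Proof of Theorem 2.* Let the mesh be at most $\delta$. In stage $s$ take $\lambda=\lambda_s$ and $\mu=\lambda_{s-1}+\delta$.

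The function $\nu$ is non-decreasing and right-continuous. By (3) and compactness, for small $\delta$ each stage has a constant $\nu_0$ with
$$\max\{\nu(\mu),(1-\gamma)\mu\}<\nu_0<(1-\gamma/2)\lambda .$$
By Assumptions 2 and 3,
$$\limsup_{n\to\infty}\frac{4\ell}n\Big(\sum_{\rho_j\le\mu}\rho_j^2+2\sigma_n^2\Big)\le\nu(\mu)^2.$$
So Lemma 6 shows that every stage starting from (10) is accurate. The rest of the proof uses only this fact.

The first stage starts from (10), with $P=\{1,\dots,p\}$ and $D_0=X'$. Consider an accurate stage, and fix $\delta'>0$. Put $J=\{j\in P\setminus S:\rho_j>\lambda+\delta'\}$. The residual $r$ just before Step 3 satisfies
$$\lambda|J|\ge\Big\langle r,\sum_{j\in J}g_j\Big\rangle=\sum_{j\in J}\rho_j+o_P(p),$$
so $|J|=o_P(p)$. After Step 3 the residual is
$$w_{P\setminus(S\cup J)}+Z+(D_0+w_S-V+w_J).$$
With $\delta'=\delta$ this has the form (10) for the next stage. In the last stage take $\delta'<\rho_--\lambda_m$. It follows that, over all stages, $p-o_P(p)$ distinct components receive a new step, and that there are $o_P(p)$ extra steps.

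Finally, (11) and Lemma 5 without noise give, in each stage,
$$\sum_{j\in S}\rho_j^2=\langle w_S,V\rangle+o_P(p)\le\sum_{\rm new}\rho_{j(i)}^2\langle g_{j(i)},d_i\rangle_++o_P(p).$$
Each inner product on the right is at most $1+\tau$. Thus, for any $\epsilon>0$, all but $o_P(p)$ new steps have $\langle g_{j(i)},d_i\rangle\ge1-\epsilon$ and $|h_i-\rho_{j(i)}|\le\epsilon$. By Lemma 2(b), the list resolves the signal. For $\gamma=1$ it differs from the list of the first $p$ steps in $o_P(p)$ entries. ∎

**Remark.** The set $P$ in (10) is arbitrary. Hence the same proof applies when the components of the signal are selected, in a manner depending on the data, from a larger family satisfying the conditions at the start of Appendix A. It suffices that the family has size $O(p)$, and that the selected amplitudes form a non-random list satisfying the hypotheses of Theorem 2.

## Appendix C

In this appendix Assumptions 1–4 hold, and $\mu>\rho_-$ is fixed. For a set $P$ and an admissible $V$, let $f(P,V)$ be the number of atoms of $V$ that are neither singular nor attached to a component outside $P$.

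**Lemma 7.** *Fix $\epsilon>0$. For a non-random set $P$, let $\mathcal A_P$ be the set of vectors $u$ such that*
$$\langle u,V\rangle>\mu\sqrt{f(P,V)}\,\|V\|+\epsilon p$$
*for some admissible $V$. This set depends only on $(g_j)_{j\notin P}$. There is $c_1>0$ such that $\Pr(\zeta\in\mathcal A_P)\le e^{-c_1n}$ for every $P$ and every independent Gaussian white noise $\zeta$ of variance at most $\mu^2n/(8\ell)$.*

*Proof.* Condition on $(g_j)_{j\notin P}$. To a net point $(\phi,\alpha,\beta)$ associate the span of the vectors
$$t^k\cos(\alpha t+\beta t^2),\qquad t^k\sin(\alpha t+\beta t^2),\qquad 0\le k\le2\lceil\ell/\log\ell\rceil.$$
Rounding changes $\alpha t+\beta t^2$ by at most $\pi\ell^{-3}$. By Taylor's theorem, every atom $d$ is within $O(n^{-2})$ of the space associated with $d^\circ$. Hence an admissible $V$ is within $O(1/n)$ of the sum $E$ of the spaces of its atoms, and $\dim E=o(n)$.

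For a given value $f$ of $f(P,V)$, the space $E$ is specified by at most $f$ points of $\mathcal N$, together with at most $C_0p$ points from a fixed set of size at most $(p+1)T$. The logarithm of the number of choices is at most
$$f\log(N/p)+O(p\log\ell)=2f\ell+o(n).$$

Let $\Pi_E$ be the orthogonal projection onto $E$. Then $\|\Pi_E\zeta\|$ is at most $\mu/(2\sqrt\ell)$ times a chi variable with $\dim E$ degrees of freedom. Use $\Pr(\chi_k>\sqrt k+\sqrt{2x})\le e^{-x}$ with $x=2f\ell+2c_1n$. Outside an event of probability $e^{-2c_1n+o(n)}$, all $f$ and $E$ satisfy
$$\|\Pi_E\zeta\|\le\mu\sqrt f+\mu(\sqrt{c_1}+o(1))\sqrt{n/\ell}.$$
Also $\Pr(\|\zeta\|>n)\le e^{-n}$. Since $\|V\|\le\sqrt{C_0p}$ and $n/\ell=O(p)$, a small enough $c_1$ gives the result. ∎

The next lemma transfers this bound from Gaussian noise to the signal itself.

**Lemma 8.** *Let $P\subset\{j:\rho_j\le\mu\}$ and an admissible $V$ depend on the data in any way. Then*
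$$\langle w_P+Z,V\rangle\le\mu\sqrt{f(P,V)}\,\|V\|+o_P(p).$$

*Proof.* Fix $\epsilon>0$ and take $c_1$ from Lemma 7. Choose $\vartheta'\in(\vartheta,1)$ with
$$(1-\vartheta'^2)\log(\mu/\rho_-)<c_1/3 .$$

*Completing the signal.* By Assumption 4, we can add amplitudes to the list $(\rho_j:\rho_j\le\mu)$ so that $\ell/n$ times the counting measure of the enlarged list converges to $\vartheta'\,dx/(2x)$ on $[\rho_-,\mu]$. Its length $p'$ then satisfies
$$2p'\ell/n\to\vartheta'\log(\mu/\rho_-).$$
Draw a new independent atom for each of the $p'$ entries. Put
$$s_0^2=\frac{\vartheta'\rho_-^2n}{8\ell},\qquad s_1^2=\frac{\vartheta'\mu^2n}{8\ell}.$$
Since $\sigma_n^2\le s_0^2$, adding independent noise to $Z$ gives Gaussian white noise $Z^*$ of variance $s_0^2$.

For $J\subset\{j:\rho_j\le\mu\}$, let $Y_J$ be the signal with the enlarged list of amplitudes and noise $Z^*$. It uses $g_j$ for $j\in J$, and the new atoms for all other entries.

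For this signal the function $\nu$ equals $\sqrt{\vartheta'}\,x$ on $[\rho_-,\mu]$. Fix $\gamma'$ with $(1-\gamma'/2)^2>\vartheta'$, and fix thresholds as in Theorem 2. Let $\varphi_e$ be the density of $N(0,s_e^2\mathbf I)$. Let $\mathcal B_J$ be the event that all of the following hold:

1. $Y_J\in\mathcal A_J$.
2. The damped procedure with parameter $\gamma'$, applied to $Y_J$, returns at most $2p'$ entries and locates at least $\vartheta'p'$ of the components of $Y_J$.
3. $\varphi_0(Z^*)/\varphi_1(Y_J)\le(\mu/\rho_-)^ne^{c_1n/3}$.

*Change of measure.* Fix $J$, and consider three objects: the atoms $(g_j)_{j\notin J}$, the atoms used in $Y_J$, and $Y_J$ itself. Define a reference law under which the atoms keep their distribution, the three objects are independent, and $Y_J$ has density $\varphi_1$. The ratio in condition 3 is the density of the true law with respect to the reference law.

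Under the reference law, condition 1 has probability at most $e^{-c_1n}$, by Lemma 7. Given $Y_J$ and $(g_j)_{j\notin J}$, condition 2 has probability at most
$$2^{p'}(Cp'/n^3)^{\vartheta'p'}\le(\mu/\rho_-)^{-\vartheta'^2n}e^{o(n)}.$$
Multiplying these two bounds by the bound in condition 3 gives $\Pr(\mathcal B_J)\le e^{-c_1n/3+o(n)}$. There are at most $2^p=e^{o(n)}$ sets $J$. Hence w.h.p. none of the events $\mathcal B_J$ occurs.

*The random set.* Now take $J=P$. Condition 2 holds w.h.p. by Theorem 2 and the Remark, applied to the family of old and new atoms.

We have $\|Z^*\|^2=2s_0^2(1+o_P(1))$, and Lemma 4(c) for that family gives $\|Y_P\|^2=2s_1^2(1+o_P(1))$. Since $s_1/s_0=\mu/\rho_-$, condition 3 also holds w.h.p. Therefore $Y_P\notin\mathcal A_P$ w.h.p.

The new atoms and the added noise are independent of $V$. Summing absolute values over all the new atoms and using Lemma 3, we get
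$$\mathbb E\,|\langle Y_P-w_P-Z,V\rangle|\le Cp\sqrt{p/n}=o(p).$$
As $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.* Take $\gamma=1$, so that the thresholds merely divide the run into stages. By the proof of Theorem 2, it suffices to show that, for small $\delta$, a stage starting from (10) is accurate. Here $\lambda\ge\rho_--\delta$ and $\rho_-<\mu\le\lambda+2\delta$.

Assumption 4 gives $\nu(x)\le\sqrt\vartheta\,x$ for $x\ge\rho_-$. Fix $q\in(\sqrt\vartheta,1)$. For $\eta>0$ put $\nu_1=\rho_+\sqrt{5c\eta}$. Choose first $\eta$ and then $\delta$ so small that, in every stage,
$$\nu(\mu)<q\lambda,\qquad H([\lambda-\delta,\mu])<\eta,\qquad q^2+(1-q)^2-\frac{2\nu_1}\lambda>\frac{q^2\mu^2}{\lambda^2}. \tag{14}$$
The second condition can be met because $H$ has a bounded density.

Cut the stage off after $\lfloor\eta p\rfloor$ steps if it lasts that long, and use the notation of Lemma 6 for the shortened stage. Put
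$$u=w_{P\setminus S}+Z,\qquad x=\|V-w_S\|,\qquad z=\Big(\sum_{i\ \rm free}h_i^2\Big)^{1/2} .$$
There are at most $z^2/\lambda^2$ free steps, and their weights $h_i$ sum to at most $z^2/\lambda$. Since $\gamma=1$,
$$\sum_k\Gamma_k=\langle u,V\rangle+\sum_k\langle w_{S\setminus S_k},V_k\rangle .$$
No atom of block $k$ is attached to a member of $S\setminus S_k$, and $|S|\le\eta p$. By Lemma 5 without noise, the last sum is at most $\nu_1z^2/\lambda+o_P(p)$.

No atom of $V$ is attached to a member of $P\setminus S$. So Lemma 5 gives
$$\langle u,V\rangle\le qz^2+o_P(p).$$
Also $\langle u,w_S\rangle=o_P(p)$. The vector $V-w_S$ is admissible after enlarging $C_0$, and its additional atoms $-g_j$ are attached to members of $S$. Lemma 8, applied to $P\setminus S$ and $V-w_S$, gives a second bound:
$$\langle u,V\rangle\le(\mu/\lambda)\,zx+o_P(p).$$

Average the two bounds with weights $1-q$ and $q$, and insert the result in (13). As $\Delta$ is arbitrary, we obtain
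$$x^2-\frac{2q\mu}\lambda xz+\Big(q^2+(1-q)^2-\frac{2\nu_1}\lambda\Big)z^2+\sum_{\rm new}(h_i-\rho_{j(i)})^2+\kappa\sum_{\text{extra, not free}}h_i^2\le o_P(p).$$
By (14) the quadratic form in $(x,z)$ is positive definite. So (11) holds for the shortened stage.

By (11), all but $o_P(p)$ of its steps are new steps with $\lambda-\delta\le\rho_{j(i)}\le\mu$. Its length is therefore at most $(H([\lambda-\delta,\mu])+o_P(1))p$, which is less than $\lfloor\eta p\rfloor$ w.h.p. Thus w.h.p. the cut-off was never reached, and the full stage is accurate. ∎

*Proof of Theorem 4.* Here $\rho_-=1$, $\rho_+=\sqrt{1+R}$, and
$$H(dx)=\frac{2\,dx}{x\log(1+R)},\qquad v=\frac1R\int x^2H(dx)=\frac1{\log(1+R)} .$$
If $0<c<\frac14\log(1+R)$, Assumption 4 holds with $\vartheta=4c/\log(1+R)$, and Theorem 3 applies. The case $c=0$ is contained in Theorem 2. The negative statement is Theorem 1. ∎
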